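# Stair-Casing Without Kinks: The Critical Hölder Smoothness for Weakly Constrained Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova showed that the minimizers of a non-smooth cost-function can satisfy affine constraints exactly for an open set of data. She also showed that, under a rank condition on the mixed derivative, the $\mathcal C^1$ minimizer functions of a twice differentiable cost-function almost never do so. We ask where the transition takes place. We consider cost-functions which are $\mathcal C^{1,\sigma-1}$ in the unknown, and whose mixed derivative is $(\sigma-1)$-Hölder in the unknown and Lipschitz in the data. For all dimensions and ranks allowed by the rank condition, we find the critical value of $\sigma$. Above it, for almost all data, no local minimizer satisfies the constraints. Below it, there is a regularized least-squares cost-function, with a non-linear observation operator, all of whose global minimizers satisfy them for all data. We do not decide what happens at the critical value itself. The dimension-free statements have no such gap: the rank condition excludes weak constraints in every dimension if and only if $\sigma\ge(1+\sqrt5)/2$, and full rank does so if and only if $\sigma\ge\sqrt2$. We also find the critical exponent for denoising with non-affine constraints of class $\mathcal C^{1,\gamma}$.

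**Keywords:** weak constraints, stair-casing, regularization, perturbation analysis, Hölder regularity, monotone operators, Morse–Sard theorem

## 1. Introduction

Let an image or a signal $x\in\mathbb R^p$ be estimated from data $y\in\mathbb R^q$ as a local minimizer $\hat x$ of a cost-function $f(\cdot,y)$. Fix some affine constraints, and put

$$\mathcal K:=\{x\in\mathbb R^p: G_ix=\theta_i,\ \forall i\in L\},\qquad k:=\dim\mathcal K,\qquad 1\le k<p. \tag{1}$$

When the $G_i$ are differences between neighboring pixels and $\theta_i=0$, the elements of $\mathcal K$ are the images which are constant on each of $k$ given regions. The constraints are not imposed during the minimization. In the terminology of Nikolova [11] they are *weak*, and the issue is whether $\hat x\in\mathcal K$ nevertheless occurs for a non-negligible set of data.

Two answers are given in [11]. By Theorem 1 there, under some regularity assumptions, $\hat x\in\mathcal K$ persists on an open set of data if $f(\cdot,y)$ has a kink across $\mathcal K$, that is, if its one-sided derivatives normal to $\mathcal K$ are positive. By Theorem 3 there, a $\mathcal C^1$ minimizer function almost never takes values in $\mathcal K$ if $f$ is twice differentiable and

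$$\operatorname{rank}D_{12}f(x,y)>k,\qquad\forall(x,y). \tag{2}$$

This is condition (29) of [11]. A whole derivative separates the two hypotheses. *Our question is how smooth a cost-function satisfying (2) can be, if its minimizers are to satisfy weak constraints with positive probability.*

We measure smoothness by a number $\sigma\in(1,2]$, specified in Definition 1. Suppose that $\operatorname{rank}D_{12}f\ge r>k$, and put $j_0:=\max\{0,k+r-p\}$. We show that the transition occurs at the root $\sigma_*>1$ of

$$(r-j_0)\,\sigma(\sigma-1)+j_0\min\{1,\sigma^2-1\}=k. \tag{3}$$

For $\sigma>\sigma_*$, the constraints are almost never satisfied. This requires neither convexity nor any assumption on minimizer functions. For $\sigma<\sigma_*$, we construct a cost-function

$$f(x,y)=\tfrac12\|h(x)-y\|^2+\Phi(x), \tag{4}$$

with $h$ non-linear and $h,\Phi$ of class $\mathcal C^{1,\sigma-1}$, whose global minimizers lie in $\mathcal K$ for every $y$. The case $\sigma=\sigma_*$ is left open. The supremum of $\sigma_*$ over all dimensions is the golden ratio, and over the cases $r=p$ it is $\sqrt2$. Neither supremum is attained.

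The link between kinks and constant regions was analyzed in [10, 11]. The behavior of minimizers for almost all data has since been described for regularized least squares [5], for convex functions [4] and for semi-algebraic functions [3]. These works rely on second derivatives, convexity or stratifications, none of which is available here. To our knowledge, the smoothness needed to exclude weak constraints has not been determined before.

The nearest result on the Hölder scale is the Morse–Sard theorem of Moreira [9]; see also [6]. It bounds by $j+(k-j)/(1+\gamma)$ the dimension of the image, under a $\mathcal C^{1,\gamma}$ map on $\mathbb R^k$, of the points where the rank is at most $j$. As explained in Section 4.4, this bound leads to the right exponent when $j=0$, but not otherwise.

Our proofs borrow several ideas. We use Minty's parametrization of monotone sets [1, 8], which McCann, Pass and Warren [7] applied to general costs by freezing the mixed derivative. Here it is applied along $\mathcal K$ only, and is repeated at every scale on increasingly flat boxes. The passage between Hölder gradients and uniform convexity is classical for convex functions [2]. The operator $h$ in (4) is built from a function which varies along its own critical set, a phenomenon discovered by Whitney [14].

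### Organization of the Paper

Section 2 introduces the smoothness classes. Differentiable cost-functions whose minimizers satisfy weak constraints are presented in Section 3. Section 4 gives the matching negative result, the critical smoothness and the case of non-affine constraints. Section 5 counts the constant regions of a restored image, and Section 6 concludes. All proofs are in the Appendix.

### Notations

Vectors carry the Euclidean norm, and matrices the operator norm. The tangent space of $\mathcal K$ is $K$, and $\Pi$ is the orthogonal projection onto $K$. A map is $\mathcal C^{1,\alpha}$ if its differential is *locally* $\alpha$-Hölder. We write $D_{12}f(x,y)$ for the $p\times q$ Jacobian matrix of $y\mapsto\nabla_xf(x,y)$. "Negligible" means of Lebesgue measure zero, and $\overline B(x,\rho)$ is a closed ball. When two points are compared, $\Delta$ denotes the increment from the unprimed point to the primed one. We allow the space $\mathbb R^0=\{0\}$.

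## 2. Smoothness Between One and Two Derivatives

**Definition 1.** Let $1<\sigma\le2$. A continuous $f:\mathbb R^p\times\mathbb R^q\to\mathbb R$ is *$\sigma$-smooth* if $f(\cdot,y)$ is $\mathcal C^{1,\sigma-1}$ for every $y$, and $D_{12}f$ exists and satisfies, locally,

$$\|D_{12}f(x',y')-D_{12}f(x,y)\|\le C\big(\|\Delta x\|^{\sigma-1}+\|\Delta y\|\big).$$

For (4) we have $D_{12}f(x,y)=-Dh(x)^T$. So (4) is $\sigma$-smooth when $h$ and $\Phi$ are $\mathcal C^{1,\sigma-1}$.

The exponent $\sigma-1$ plays two roles in Definition 1, and we will separate them. The Hölder exponent of $D_{12}f$ in $x$ will be called $\gamma$. The smoothness of $f(\cdot,y)$ matters only at its minimizers.

**Definition 2.** Let $0<\alpha\le1$. A local minimizer $\hat x$ of $f(\cdot,y)$ is *$\alpha$-flat* if

$$f(x,y)-f(\hat x,y)=O(\|x-\hat x\|^{1+\alpha})\quad\text{as }x\to\hat x.$$

Every local minimizer of a $\mathcal C^{1,\alpha}$ function is $\alpha$-flat.

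Given $\alpha,\gamma\in(0,1]$ and integers $0\le j\le k<r$, put

$$\tau:=\alpha(1+\gamma),\qquad \Theta(j,r):=(r-j)\,\tau+j\min\{1,\tau+\gamma\}. \tag{5}$$

The integers $r$ and $j$ will bound from below the ranks of $D_{12}f$ and $\Pi D_{12}f$, respectively. All our results come from comparing $\Theta(j,r)$ with $k$.

**Lemma 1.**

(i) *If $\Theta(j,r)>k$, then $\Theta(j',r)>k$ for $j\le j'\le k$.*

(ii) *If $\Theta(j,r)<k$, then $\alpha<1$.*

(iii) *The numbers $\Theta(k,r)-k$ and $r\tau-k(1-\gamma)$ have the same sign.*

## 3. Differentiable Cost-Functions Producing Weak Constraints

### 3.1. General Construction

The main step is to find a differentiable convex function whose gradient takes every value on a set parametrized by only $k$ variables.

**Proposition 1.** *Let $\alpha,\gamma\in(0,1]$ and $0\le j\le k<r$, with $\Theta(j,r)<k$. Then there are a convex $\mathcal C^{1,\alpha}$ function $U:\mathbb R^r\to\mathbb R$, a $\mathcal C^{1,\gamma}$ map $g:\mathbb R^k\to\mathbb R^{r-j}$, and a map $X=(X_1,X_2):\mathbb R^r\to\mathbb R^j\times\mathbb R^{k-j}$, such that*

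$$\nabla U\big(X_1(y),\,g(X(y))\big)=y,\qquad\forall y\in\mathbb R^r. \tag{6}$$

*The map $X$ is continuous at every point outside a countable union of hyperplanes.*

**Theorem 1.** *Let $\alpha,\gamma\in(0,1]$ and $0\le j\le k<r\le q$, with $r-j\le p-k$. Suppose that $\Theta(j,r)<k$. Then there is a cost-function $f$ of the form (4), with $h$ of class $\mathcal C^{1,\gamma}$ and $\Phi$ of class $\mathcal C^{1,\min\{\alpha,\gamma\}}$, such that*

(i) *$\operatorname{rank}D_{12}f=r$ and $\operatorname{rank}\Pi D_{12}f\ge j$ everywhere;*

(ii) *for every $y\in\mathbb R^q$, the function $f(\cdot,y)$ reaches its infimum, and all its global minimizers are $\alpha$-flat and belong to $\mathcal K$;*

(iii) *the global minimizer is unique for all $y$ outside a countable union of hyperplanes.*

### 3.2. Commentary

**3.2.1. On the Absence of Kinks.** At the minimizers in Theorem 1, every one-sided derivative vanishes. Condition (a) of [11, Theorem 1] therefore fails at all of them, although the constraints hold for all data.

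**3.2.2. On the Map $X$.** This map is a sum of staircases, obtained by rounding the data to finer and finer lattices. It is injective by (6). Since $k<r$, invariance of domain prevents it from being continuous on any open set. When $r=p$, a locally Lipschitz minimizer function is possible if the constraints are only required on a set of positive measure; see Remark 1.

## 4. Cost-Functions Excluding Weak Constraints

### 4.1. General Case

Let $\Omega\subset\mathbb R^p$ and $N\subset\mathbb R^q$ be open, and let $f(x,y)=\psi(x,y)+\Phi(x)$ on $\Omega\times N$. We assume the following.

**H1** The function $\Phi:\Omega\to\mathbb R$ is lower semi-continuous.

**H2** The function $\psi$ is continuous, it is differentiable in $x$, and $M:=-D_{12}\psi$ exists and satisfies, locally,

$$\|M(x',y')-M(x,y)\|\le C\big(\|\Delta x\|^{\gamma}+\|\Delta y\|^{\gamma/\tau}\big). \tag{7}$$

**Theorem 2.** *Let $\alpha,\gamma\in(0,1]$ and $0\le j\le k<r$, and assume H1 and H2. Let $V$ be the set of all $y\in N$ for which $f(\cdot,y)$ has an $\alpha$-flat local minimizer $\hat x\in\mathcal K$ with*

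$$\operatorname{rank}M(\hat x,y)\ge r,\qquad\operatorname{rank}\Pi M(\hat x,y)\ge j.$$

*If $\Theta(j,r)>k$, then $V$ is contained in a countable union of compact negligible sets.*

### 4.2. The Critical Smoothness

For $\alpha=\gamma=\sigma-1$, the left side of (3) is $\Theta(j_0,r)$. Theorems 1 and 2 then combine into our main result.

**Theorem 3.** *Let $1\le k<r\le\min\{p,q\}$, and let $\sigma_*$ be the unique root of (3) in $(1,\infty)$.*

(i) *Let $\sigma_*<\sigma\le2$, and let $f$ be $\sigma$-smooth with $\operatorname{rank}D_{12}f\ge r$ everywhere. Then for almost every $y$, no local minimizer of $f(\cdot,y)$ belongs to $\mathcal K$.*

(ii) *Let $1<\sigma<\sigma_*$. Then there is a $\sigma$-smooth $f$ of the form (4), with $\operatorname{rank}D_{12}f=r$ everywhere, such that for every $y$ the set of global minimizers of $f(\cdot,y)$ is nonempty and included in $\mathcal K$.*

When $r=p$, equation (3) gives

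$$\sigma_*=\frac{p-k+\sqrt{(p-k)^2+8pk}}{2p}.$$

For instance, for two pixels and the constraint $x_1=x_2$, we find $\sigma_*=(1+\sqrt{17})/4\approx1.28$.

**Corollary 1.** *Let $1<\sigma\le2$. Consider the property that, for almost every $y$, no local minimizer of $f(\cdot,y)$ belongs to $\mathcal K$.*

(i) *It holds for all $p,q,\mathcal K$ and all $\sigma$-smooth $f$ satisfying (2) if and only if $\sigma\ge(1+\sqrt5)/2$.*

(ii) *It holds for all $p,q,\mathcal K$ and all $\sigma$-smooth $f$ with $\operatorname{rank}D_{12}f=p$ everywhere if and only if $\sigma\ge\sqrt2$.*

### 4.3. Application to Non-Affine Constraints

Non-affine weak constraints are mentioned as a problem in [11, Section 4.3.3]. For denoising, the answer is governed by a trade-off between the smoothness of the regularization and that of the constraint.

**Theorem 4.** *Let $1\le k<p$ and $\alpha,\gamma\in(0,1]$. Consider $f(x,y)=\frac12\|x-y\|^2+\Phi(x)$ on $\mathbb R^p\times\mathbb R^p$, and put*

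$$\alpha_*:=\frac kp\cdot\frac{1-\gamma}{1+\gamma}.$$

(i) *Let $\alpha>\alpha_*$, let $\Phi$ be $\mathcal C^{1,\alpha}$, and let $\mathcal M$ be a $k$-dimensional $\mathcal C^{1,\gamma}$ submanifold of $\mathbb R^p$. Then for almost every $y$, no local minimizer of $f(\cdot,y)$ belongs to $\mathcal M$.*

(ii) *Let $\alpha<\alpha_*$. Then there are a convex $\mathcal C^{1,\alpha}$ function $\Phi$ and a $\mathcal C^{1,\gamma}$ graph $\mathcal M$ over $\mathbb R^k$ with $\nabla\Phi(\mathcal M)=\mathbb R^p$. The unique minimizer of $f(\cdot,y)$ belongs to $\mathcal M$ for all $y$ in a closed set of infinite measure.*

If $U$ is convex and $\mathcal C^{1,\alpha}$ with $\alpha>\alpha_*$, then (i), applied to $\Phi=U-\frac12\|\cdot\|^2$, shows that $\nabla U(\mathcal M)$ is negligible. So $\alpha_*$ is also the critical exponent for the Monge–Ampère measure of a convex $\mathcal C^{1,\alpha}$ function to give mass to a $k$-dimensional $\mathcal C^{1,\gamma}$ submanifold.

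*Remark 1.* In (ii), let $\mathcal M$ be the graph of $g$. The map $h(x_1,x_2):=(x_1,x_2+g(x_1))$ is a $\mathcal C^{1,\gamma}$ diffeomorphism. The function $f(h(\cdot),y)$ has a unique local minimizer, which is locally Lipschitz in $y$. This minimizer satisfies the *affine* constraint $x_2=0$ on a set of data of infinite measure.

### 4.4. Commentary

**4.4.1. On Assumption H2.** Inequality (7) holds whenever $M$ is locally $\gamma$-Hölder in $x$ and independent of $y$. This covers (4), as well as the Gaussian and tomographic data-fidelity terms of [11] on the interior of their domains. It also holds for a $\sigma$-smooth $\psi$ with $\alpha=\gamma=\sigma-1$, since then $\gamma/\tau=1/\sigma<1$.

Compared with [11, Theorem 3], we thus ask for a modulus of continuity of $D_{12}f$. In exchange, we need no second derivative in $x$ and no minimizer function.

**4.4.2. On the Observation Operator.** Let $\psi(x,y)=\|Ax-y\|^2$, with $\operatorname{rank}A=r>k$ and $\ker A\cap K=\{0\}$. We can take $\gamma=1$ and $j=k$, so that $\Theta(k,r)>k$ for every $\alpha>0$. Hence the non-linearity of $h$ in Theorem 1 cannot be avoided when $j=k$.

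**4.4.3. Significance of the Results.** Consider $f(x,y)=U(h(x))-\langle y,h(x)\rangle$, where $U$ is $\mathcal C^{1,\alpha}$ and $h$ is a $\mathcal C^{1,\gamma}$ submersion onto $\mathbb R^r$. A stationary point satisfies $y=\nabla U(h(\hat x))$. Apply the bound of [9] to the points where $h|_{\mathcal K}$ has rank $j$, and then apply the $\alpha$-Hölder map $\nabla U$. The corresponding data are found to be negligible if

$$r\tau>k+j\gamma .$$

In the range $\tau+\gamma\le1$, Theorem 2 requires only

$$r\tau>k-j\gamma .$$

The improvement comes from using minimality, and not only stationarity. For $r=p$ and $\alpha=\gamma=\sigma-1$, the first condition reads $\sigma>1+k/p$, which gives no dimension-free exponent below $2$. Theorem 2 gives $\sqrt2$.

## 5. Constant Regions in a Restored Image

Let the $p$ pixels be the vertices of a graph. The *constant regions* of $x$ are the connected components obtained by keeping only the edges $\{i,i'\}$ with $x_i=x_{i'}$. For $1<\sigma<2$, put

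$$\varrho(\sigma):=\frac{\sigma(\sigma-1)}{2-\sigma}.$$

When smoothness is too low to exclude stair-casing, it still limits its extent.

**Corollary 2.** *Let $1<\sigma<2$ and $q\ge p$.*

(i) *Let $f$ be $\sigma$-smooth with $\operatorname{rank}D_{12}f=p$ everywhere. For almost every $y$, every local minimizer of $f(\cdot,y)$ has at least $p\min\{1,\varrho(\sigma)\}$ constant regions.*

(ii) *Fix a partition of the pixels into $k$ connected sets, with $p\varrho(\sigma)<k<p$. There is an $f$ as in (i) such that, for every $y$, global minimizers exist and all of them are constant on each of these sets.*

Since $\varrho(5/4)=5/12$ and $\varrho(4/3)=2/3$, the guaranteed number of regions is $5p/12$ for $\sigma=5/4$ and $2p/3$ for $\sigma=4/3$. It reaches $p$ at $\sigma=\sqrt2$.

## 6. Conclusion

Under the rank condition of [11], weak constraints do not disappear as soon as the cost-function becomes differentiable. Among $\sigma$-smooth cost-functions they remain possible below the exponent given by (3), and are almost never satisfied above it. The sharp dimension-free exponents are $(1+\sqrt5)/2$ in general and $\sqrt2$ under full rank. In fixed dimensions, the case $\Theta(j,r)=k$ is covered by neither of our theorems and remains open.

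## Appendix

**Proof of Lemma 1:** If $\tau\ge1$, then $\Theta(j,r)\ge r>k$ for every $j$. If $\tau<1$, then $\min\{1,\tau+\gamma\}\ge\tau$, so $\Theta(j,r)$ is nondecreasing in $j$. This proves (i), and also (ii) because $\alpha<\tau$.

If $\tau+\gamma<1$, the two numbers in (iii) are equal. Otherwise the first is $(r-k)\tau>0$, and the second is positive because $r\tau>k\tau\ge k(1-\gamma)$. $\square$

**Proof of Proposition 1:** Put $s:=r-j$ and $m:=k-j$, so that $0\le m<s$. Vectors of $\mathbb R^r$ are written $y=(y_1,y_2)\in\mathbb R^j\times\mathbb R^s$. By Lemma 1, $\alpha<1$.

Suppose that $j\ge1$ and $\tau+\gamma\ge1$. The hypothesis then reads $s\tau<m$, which is the hypothesis for the triple $(0,m,s)$ in place of $(j,k,r)$. If $U^0,g^0,X^0$ solve the problem for that triple, then

$$U(z_1,z_2)=\tfrac12\|z_1\|^2+U^0(z_2),\qquad g(x_1,x_2)=g^0(x_2),\qquad X(y)=(y_1,X^0(y_2))$$

solve it for $(j,k,r)$. We can therefore assume that $j=0$ or $\tau+\gamma<1$. In both cases,

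$$j(1-\tau-\gamma)+m-s\tau=k-\Theta(j,r)>0. \tag{8}$$

For $\lambda\in(0,1/2]$, put

$$a:=\lambda^{\tau+\gamma},\qquad b:=\lambda^{\tau},\qquad w:=\lambda^{1+\gamma},\qquad\eta:=\lambda a=wb=b^{1+1/\alpha},$$

$$\varepsilon:=\lambda/a,\qquad\delta_1:=10\sqrt r\,\varepsilon,\qquad\delta_2:=3\sqrt r\,\lambda,\qquad R:=3\sqrt r/b.$$

We have $a<b<1$, $\lambda<\varepsilon$ and $w/b=\lambda^{(1+\gamma)(1-\alpha)}<1$. If $j\ge1$, we take $\lambda$ small enough that $\delta_1\le1$, and hence $\varepsilon\le1/10$.

*Step 1: a labelled lattice.* We claim that, for $\lambda$ small, there are an orthogonal matrix $T$ and a map $\pi$ from $\Lambda:=T\mathbb Z^r$ to $[0,1)^m$, with $\pi(0)=0$, such that for all $\nu,\nu'\in\Lambda$,

$$0<\|\nu'-\nu\|\le R\quad\Rightarrow\quad\|\nu'_1-\nu_1\|\ge\delta_1\ \text{ or }\ \|\pi(\nu')-\pi(\nu)\|\ge\delta_2. \tag{9}$$

We use an averaging argument, as is customary in the geometry of numbers. Draw $T$ from the Haar measure on the orthogonal group. Independently, draw an $m\times r$ matrix $S$ with independent entries, uniform on $[0,1)$.

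Fix $n\in\mathbb Z^r\setminus\{0\}$. The vector $Tn/\|n\|$ is uniform on the unit sphere, and $Sn$ is uniform modulo $\mathbb Z^m$. Since $j<r$, the event

$$\|(Tn)_1\|<\delta_1\quad\text{and}\quad\operatorname{dist}(Sn,\mathbb Z^m)<\delta_2$$

has probability at most $C(\delta_1/\|n\|)^j\delta_2^m$, with $C$ depending only on $r$. This remains true when $j=0$ or $m=0$.

The sum of $\|n\|^{-j}$ over $0<\|n\|\le R$ is $O(R^s)$. By (8), the probability that one of these events occurs is

$$O(\delta_1^j\delta_2^mR^s)=O(\lambda^{k-\Theta(j,r)}),$$

which is less than $1$ for small $\lambda$. Fix such a $\lambda$, and a pair $(T,S)$ for which none of the events occurs. Let $\pi(Tn)$ be the vector of fractional parts of $Sn$. Since

$$\|\pi(Tn')-\pi(Tn)\|\ge\operatorname{dist}(S(n'-n),\mathbb Z^m),$$

we get (9). In the rest of this proof, constants may depend on $\lambda$.

*Step 2: the staircases.* Let $Q(t)=(Q_1(t),Q_2(t))$ be the point of $\Lambda$ nearest to $t\in\mathbb R^r$, with ties broken by a fixed rule. Then $\|Q(t)-t\|\le\sqrt r/2$, and $Q(t)=0$ for $\|t\|<1/2$. Moreover, $Q$ is locally constant outside countably many hyperplanes. The function

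$$\vartheta(t):=\max_{\nu\in\Lambda}\big(\langle\nu,t\rangle-\tfrac12\|\nu\|^2\big)=\tfrac12\|t\|^2-\tfrac12\|t-Q(t)\|^2$$

is convex and nonnegative, it vanishes near $0$, and $Q(t)\in\partial\vartheta(t)$.

For $n\in\mathbb Z$, write $y^{[n]}:=(a^{-n}y_1,b^{-n}y_2)$. Define

$$F(y):=\sum_{n\in\mathbb Z}\eta^n\vartheta(y^{[n]}),\qquad Z(y):=\sum_{n\in\mathbb Z}w^nQ_2(y^{[n]}),$$

$$X_1(y):=\sum_{n\in\mathbb Z}\lambda^nQ_1(y^{[n]}),\qquad X_2(y):=\sum_{n\in\mathbb Z}\lambda^n\pi\big(Q(y^{[n]})\big).$$

On a bounded set of $y$, the terms with $n$ sufficiently negative vanish. The terms with $n\ge0$ decay geometrically, because $\eta/b^2=w/b<1$ and, when $j\ge1$, $\eta/a^2=\lambda/a<1$. So all four series converge locally uniformly.

It follows that $X$ has the stated continuity and that $F$ is finite and convex. Summing the subgradient inequalities of the terms of $F$, and using $\eta/a=\lambda$ and $\eta/b=w$, we obtain

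$$(X_1(y),Z(y))\in\partial F(y),\qquad\forall y\in\mathbb R^r. \tag{10}$$

*Step 3: the function $U$.* The second expression for $\vartheta$ gives

$$\vartheta(t+e)+\vartheta(t-e)-2\vartheta(t)\ge\|e\|^2-r/4.$$

Given $e\ne0$, let $n\ge0$ be the least integer with $b^{-n}\|e\|\ge\sqrt r$. We have $\|e^{[n]}\|\ge b^{-n}\|e\|$. Every term of $F$ is convex, so keeping only the $n$th one yields

$$F(y+e)+F(y-e)-2F(y)\ge\tfrac34\eta^nb^{-2n}\|e\|^2.$$

If $n=0$, the right side is $\frac34\|e\|^2$. If $n\ge1$, it is at least $\frac34\eta^n=\frac34(b^n)^{1+1/\alpha}$, and $b^n>b\|e\|/\sqrt r$ by the minimality of $n$. Hence, for some $c>0$,

$$F(y+e)+F(y-e)-2F(y)\ge c\min\{\|e\|^2,\|e\|^{1+1/\alpha}\}. \tag{11}$$

Let $z\in\partial F(y)$, $z'\in\partial F(y')$ and $e=\Delta y/2$. The two subgradient inequalities at the midpoint give

$$\langle\Delta z,e\rangle\ge F(y)+F(y')-2F(y+e).$$

Together with (11), this shows that

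$$\|\Delta y\|\le C\big(\|\Delta z\|+\|\Delta z\|^\alpha\big). \tag{12}$$

Let $U$ be the convex conjugate of $F$. It is finite, since $F(y)\ge\vartheta(y)\ge\frac12\|y\|^2-r/8$. We have $y\in\partial U(z)$ if and only if $z\in\partial F(y)$, and a finite convex function is differentiable wherever its subgradient is unique [12, Theorems 23.5 and 25.1]. So (12) shows that $U$ is $\mathcal C^{1,\alpha}$, and (10) becomes

$$\nabla U(X_1(y),Z(y))=y. \tag{13}$$

*Step 4: $Z$ is a function of $X$.* We show that

$$\|Z(y')-Z(y)\|\le C\|X(y')-X(y)\|^{1+\gamma},\qquad\forall y,y'\in\mathbb R^r. \tag{14}$$

Let $e:=y'-y\ne0$ and $d^n:=Q(y'^{[n]})-Q(y^{[n]})$. Then

$$\|d^n-e^{[n]}\|\le\sqrt r. \tag{15}$$

We have $d^n=0$ for $n$ sufficiently negative, and $d^n\ne0$ for $n$ large. Replacing $y,y'$ by $y^{[n]},y'^{[n]}$ multiplies $\Delta X$ by $\lambda^{-n}$ and $\Delta Z$ by $\lambda^{-n(1+\gamma)}$, which leaves (14) unchanged. So we can assume that $d^0\neq0$ and $d^n=0$ for all $n<0$.

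By (15) with $n=-1$, we have $\|e_2\|\le\sqrt r/b$. Consequently,

$$\|\Delta Z\|\le\sum_{n\ge0}\big((w/b)^n\|e_2\|+w^n\sqrt r\big)\le C.$$

It remains to prove that $\|\Delta X\|\ge\lambda$.

Suppose first that $\|d_1^0\|\ge\delta_1$, which forces $j\ge1$. By (15), $\|e_1\|\le\|d^0_1\|+\sqrt r$, and

$$\sum_{n\ge1}\lambda^n\|d_1^n\|\le\sum_{n\ge1}\big(\varepsilon^n\|e_1\|+\lambda^n\sqrt r\big)\le2\varepsilon\big(\|d_1^0\|+2\sqrt r\big).$$

Hence $\|\Delta X_1\|\ge\frac12\|d^0_1\|-4\sqrt r\,\varepsilon\ge\sqrt r\,\varepsilon\ge\lambda$.

Suppose now that $\|d^0_1\|<\delta_1$. Then $\|d_1^0\|\le1$, this being trivial when $j=0$. By (15),

$$0<\|d^0\|\le1+\sqrt r/b+\sqrt r\le R.$$

By (9), the term $n=0$ of $\Delta X_2$ has norm at least $\delta_2=3\sqrt r\,\lambda$. The terms with $n<0$ vanish, and those with $n\ge1$ contribute at most $2\sqrt m\,\lambda\le2\sqrt r\,\lambda$. So $\|\Delta X_2\|\ge\lambda$, and (14) is proved.

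*Step 5: extension.* By (14), the formula $g(X(y)):=Z(y)$ defines a map on $X(\mathbb R^r)$. It extends by continuity to the closure $E$ of this set, and satisfies there

$$\|g(\xi')-g(\xi)\|\le C\|\xi'-\xi\|^{1+\gamma}.$$

A map satisfying this inequality on a compact set has a $\mathcal C^{1,\gamma}$ extension to $\mathbb R^k$. This is Whitney's extension theorem with all first derivatives prescribed to be zero [13, Chapter VI, Theorem 4].

Apply it to the intersections of $E$ with the closures of a locally finite family of open balls covering $\mathbb R^k$. Gluing the extensions with a smooth partition of unity gives a $\mathcal C^{1,\gamma}$ map $g$ on $\mathbb R^k$ with $g\circ X=Z$. Now (13) is (6). $\square$

**Proof of Theorem 1:** We treat the case $q=r$. For $q>r$, it suffices to complete $h$ with zero components.

Since $r-j\le p-k$, we can choose orthonormal affine coordinates

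$$x=(x_1,x_2,x_3,x_4)\in\mathbb R^j\times\mathbb R^{k-j}\times\mathbb R^{r-j}\times\mathbb R^{p-k-r+j}$$

in which $\mathcal K=\{x_3=0,\ x_4=0\}$. With $U,g,X$ as in Proposition 1, put

$$h(x):=\big(x_1,\ x_3+g(x_1,x_2)\big),\qquad\mathcal X(y):=(X_1(y),X_2(y),0,0).$$

Then $Dh$ has rank $r$, and its restriction to $K$ has rank at least $j$. This gives (i). By (6), $\nabla U(h(\mathcal X(y)))=y$.

Let $\Sigma\subset\mathcal K$ be the closure of $\mathcal X(\mathbb R^r)$. Like every closed set, it is the zero set of some $\mathcal C^\infty$ function $\omega\ge0$ on $\mathbb R^p$. Define

$$\Phi:=U\circ h-\tfrac12\|h\|^2+\omega,$$

which is $\mathcal C^{1,\min\{\alpha,\gamma\}}$. Then (4) becomes

$$f(x,y)=\big[U(h(x))-\langle y,h(x)\rangle\big]+\omega(x)+\tfrac12\|y\|^2.$$

By the convexity of $U$, the bracket is minimal exactly when $\nabla U(h(x))=y$. The bracket and $\omega$ are both minimal at $\mathcal X(y)$. So the set of global minimizers is

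$$\{x\in\Sigma:\nabla U(h(x))=y\},$$

which is nonempty and included in $\mathcal K$.

Near such a minimizer $\hat x$, the bracket exceeds its minimum by $O(\|h(x)-h(\hat x)\|^{1+\alpha})$, and $\omega(x)=O(\|x-\hat x\|^2)$. Since $h$ is locally Lipschitz, $\hat x$ is $\alpha$-flat. This proves (ii).

Finally, write $\hat x=\lim_i\mathcal X(y^i)$. Then

$$y^i=\nabla U(h(\mathcal X(y^i)))\to\nabla U(h(\hat x))=y.$$

If $X$ is continuous at $y$, it follows that $\hat x=\mathcal X(y)$. This proves (iii). $\square$

**Proof of Theorem 2:** By Lemma 1(i), we can treat each value of $\operatorname{rank}\Pi M(\hat x,y)$ separately. So we assume that this rank equals $j$.

*Step 1: reduction to a compact set with $q=r$.* Let $(\hat x,y)$ be as in the statement. Choose $j$ columns of $M(\hat x,y)$ whose projections onto $K$ are independent, and complete them to $r$ independent columns. Let $I$ be the set of their indexes, and $M_I$ the corresponding submatrix.

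Consider closed balls $O=\overline B(x_0,2\rho)\subset\Omega$ and $Y\subset N$ with rational centers and radii. Consider also an integer $\kappa\ge1$ such that (7) holds on $O\times Y$ with $C=\kappa$. Let $\Gamma$ be the set of all $(x,y)\in(\mathcal K\cap\overline B(x_0,\rho))\times Y$ such that

(a) $0\le f(z,y)-f(x,y)\le\kappa\|z-x\|^{1+\alpha}$ for all $z\in O$;

(b) $\|M_I(x,y)v\|\ge\|v\|/\kappa$ for all $v\in\mathbb R^r$;

(c) $\Pi M_I(x,y)$ has exactly $j$ nonzero singular values, all of them at least $1/\kappa$.

There are countably many such sets $\Gamma$, and each pair $(\hat x,y)$ under consideration belongs to one of them.

Each $\Gamma$ is compact. Indeed, (b) and (c) are closed conditions. If $(x^i,y^i)\in\Gamma$ tends to $(x,y)$, then H1, the continuity of $\psi$ and (a) give

$$f(x,y)\le\liminf_i f(x^i,y^i)\le\limsup_i f(x^i,y^i)\le\lim_i f(x,y^i)=f(x,y).$$

So (a) passes to the limit.

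It suffices to show that the projection of $\Gamma$ onto the data space, which is compact, is negligible. By Fubini's theorem, we can freeze the coordinates of $y$ outside $I$. From now on, therefore, $q=r$ and $M=M_I$.

*Step 2: an inequality between two minimizers.* We claim that there are $c,\rho_0>0$ such that any $(x,y),(x',y')\in\Gamma$ with $\|\Delta y\|\le\rho_0$ satisfy

$$c\|\Delta y\|^{1+1/\alpha}\le\langle\Delta x,\overline M(x')\Delta y\rangle, \tag{16}$$

where, for $z\in O$,

$$\overline M(z):=\int_0^1\!\!\int_0^1M\big(x+t_1(z-x),\,y+t_2\Delta y\big)\,dt_1\,dt_2.$$

We can assume $\Delta y\ne0$. Put $\chi:=f(\cdot,y')-f(\cdot,y)=\psi(\cdot,y')-\psi(\cdot,y)$. Then

$$\chi(x)-\chi(z)=\langle z-x,\overline M(z)\Delta y\rangle.$$

By (a), for every $z\in O$ we have

$$f(z,y')\ge f(x',y'),\qquad f(z,y)\le f(x,y)+\kappa\|z-x\|^{1+\alpha},\qquad f(x,y)\le f(x',y).$$

Hence $\chi(z)\ge\chi(x')-\kappa\|z-x\|^{1+\alpha}$, that is,

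$$\langle\Delta x,\overline M(x')\Delta y\rangle\ge\langle z-x,\overline M(z)\Delta y\rangle-\kappa\|z-x\|^{1+\alpha}. \tag{17}$$

Take

$$z=x+t\,\frac{M(x,y)\Delta y}{\|M(x,y)\Delta y\|},\qquad t=\Big(\frac{\|\Delta y\|}{4\kappa^2}\Big)^{1/\alpha}.$$

If $\rho_0$ is small enough, depending only on $\rho,\kappa,\alpha,\gamma$, then $z\in O$ and, by (7), $\|\overline M(z)-M(x,y)\|\le1/(2\kappa)$. By (b), the right side of (17) is then at least

$$\frac{t\|\Delta y\|}{2\kappa}-\kappa t^{1+\alpha}=\frac{t\|\Delta y\|}{4\kappa}.$$

This proves (16).

*Step 3: cells.* Let $\lambda\in(0,1)$, to be chosen in Step 5. Since $\gamma/\tau<1/\alpha$, we can fix $\mu\ge1$ so large that

$$\mu':=8\kappa\,\mu^{1+\gamma/\tau}\lambda^{-\tau-\gamma}\le8c\,\mu^{1+1/\alpha}. \tag{18}$$

Fix then $\ell_0>0$ with $\mu\ell_0^\tau\le\rho_0$. Call a subset of $\Gamma$ an *$\ell$-cell* if any two of its points $(x,y)$ and $(x',y')$ satisfy

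$$\|\Delta x\|\le\ell,\qquad\|\Delta y\|\le\mu\ell^\tau,\qquad\|\Pi M(x,y)\Delta y\|\le\mu'\ell^{\tau+\gamma}. \tag{19}$$

Every subset of $\Gamma$ of small enough diameter is an $\ell_0$-cell. So $\Gamma$ is a finite union of $\ell_0$-cells.

Given a nonempty $\ell$-cell, take as axes of $\mathbb R^r$ the right singular vectors of $\Pi M$ at one of its points. By (c) and (19), the projection of the cell onto the data space lies in a box with $j$ sides of length $2\kappa\mu'\ell^{\tau+\gamma}$ and $r-j$ sides of length $2\mu\ell^\tau$. The volume of this box is

$$C_\lambda\,\ell^{\,r\tau+j\gamma}, \tag{20}$$

where $C_\lambda$ does not depend on $\ell$.

*Step 4: subdivision.* Put $d:=k-j+j\max\{1,\tau+\gamma\}$. We claim that, for $\ell\le\ell_0$, every $\ell$-cell is a union of at most $C_0\lambda^{-d}$ sets which are $\lambda\ell$-cells. Here $C_0$ depends only on $k$.

Let $\mathcal S$ be an $\ell$-cell and let $(x_*,y_*)\in\mathcal S$. Put

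$$P:=\Pi M(x_*,y_*),\qquad\ell':=\lambda\ell,\qquad\delta:=2\kappa\mu^{1+\gamma/\tau}\ell^{\tau+\gamma}=\tfrac14\mu'\ell'^{\,\tau+\gamma}.$$

The set $(O\cap\overline B(x_*,\ell))\times(Y\cap\overline B(y_*,\mu\ell^\tau))$ is convex and contains $\mathcal S$. On it, (7) gives $\|\Pi M-P\|\le2\kappa\mu^{\gamma/\tau}\ell^\gamma$. So any two points of $\mathcal S$ satisfy

$$\|(\Pi M(x,y)-P)\Delta y\|\le\delta,\qquad\|(\Pi\overline M(x')-P)\Delta y\|\le\delta. \tag{21}$$

Since $\Delta x\in K$, inequalities (16) and (21) give

$$c\|\Delta y\|^{1+1/\alpha}\le\langle\Delta x,P\Delta y\rangle+\delta\|\Delta x\|. \tag{22}$$

Define on $\mathcal S$ the rescaled Minty map

$$W(x,y):=\frac{2(x-x_*)}{\ell'}+\frac{P(y-y_*)}{\delta}\in K.$$

By (19), the first term has norm at most $2/\lambda$. The second has norm at most $4\lambda^{-\tau-\gamma}$ and lies in the range of $P$, which has dimension $j$. So $W(\mathcal S)$ lies in a box of $K$ with $j$ sides of length $12\lambda^{-\max\{1,\tau+\gamma\}}$ and $k-j$ sides of length $4/\lambda$. This box is covered by at most $C_0\lambda^{-d}$ sets of diameter at most $1$.

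It remains to check that the preimage of each of these sets is an $\ell'$-cell. Take two points of $\mathcal S$ with $\|\Delta W\|\le1$, and put

$$u:=2\Delta x/\ell',\qquad v:=P\Delta y/\delta.$$

Then $\|u+v\|\le1$, so $\langle u,v\rangle\le\|u\|-\|u\|^2$. By (22),

$$0\le c\|\Delta y\|^{1+1/\alpha}\le\frac{\delta\ell'}2\big(2\|u\|-\|u\|^2\big)\le\frac{\delta\ell'}2. \tag{23}$$

The three conditions in (19) now follow for $\ell'$.

- By (23), $\|u\|\le2$, that is, $\|\Delta x\|\le\ell'$.
- Since $1+\tau+\gamma=\tau(1+1/\alpha)$, inequalities (23) and (18) give
$$\|\Delta y\|^{1+1/\alpha}\le\frac{\mu'}{8c}\,\ell'^{\,1+\tau+\gamma}\le(\mu\ell'^{\,\tau})^{1+1/\alpha}.$$
- We have $\|v\|\le1+\|u\|\le3$. By (21), $\|\Pi M(x,y)\Delta y\|\le4\delta=\mu'\ell'^{\,\tau+\gamma}$.

This proves the claim.

*Step 5: conclusion.* By induction, $\Gamma$ is a union of $O\big((C_0\lambda^{-d})^n\big)$ sets which are $\lambda^n\ell_0$-cells. By (5),

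$$r\tau+j\gamma-d=\Theta(j,r)-k.$$

Hence, by (20), the projection of $\Gamma$ onto the data space has measure at most

$$C'_\lambda\big(C_0\lambda^{\Theta(j,r)-k}\big)^n,\qquad\forall n\ge0,$$

where $C'_\lambda$ does not depend on $n$. Since $\Theta(j,r)>k$ and $C_0$ does not depend on $\lambda$, we can choose $\lambda$ with $C_0\lambda^{\Theta(j,r)-k}<1$. Letting $n\to\infty$ completes the proof. $\square$

**Proof of Theorem 3:** We have $j_0\le k<r$. So the left side of (3) is continuous, strictly increasing and unbounded on $[1,\infty)$, and it vanishes at $1$. Thus $\sigma_*$ is well defined. For $\alpha=\gamma=\sigma-1$, the number $\Theta(j_0,r)-k$ has the sign of $\sigma-\sigma_*$.

For (i), take $\psi=f$ and $\Phi=0$. Assumption H2 holds by Section 4.4.1, and all local minimizers are $\alpha$-flat. Since $\dim\ker\Pi=p-k$, we have $\operatorname{rank}\Pi D_{12}f\ge j_0$. Theorem 2 applies with $j=j_0$.

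For (ii), notice that $r-j_0\le p-k$. Theorem 1 with $j=j_0$ gives the required cost-function. It is $\sigma$-smooth because $h$ and $\Phi$ are $\mathcal C^{1,\sigma-1}$. $\square$

**Proof of Corollary 1:** At $\sigma=(1+\sqrt5)/2$ we have $\sigma(\sigma-1)=1$, and the left side of (3) equals $r>k$. So $\sigma_*<(1+\sqrt5)/2$ in all cases. For $q=r=k+1$ and $p=2k+1$, we have $j_0=0$, and (3) reads

$$\sigma(\sigma-1)=k/(k+1).$$

Its root tends to $(1+\sqrt5)/2$ as $k\to\infty$. Assertion (i) follows from Theorem 3 with $r=k+1$.

If $r=p$, then $j_0=k$. At $\sigma=\sqrt2$ the left side of (3) equals $(p-k)(2-\sqrt2)+k>k$, so $\sigma_*<\sqrt2$. For $p=k+1$, equation (3) gives

$$2-\sigma_*^2=\sigma_*(\sigma_*-1)/k.$$

So $\sigma_*\to\sqrt2$ as $k\to\infty$, and (ii) follows from Theorem 3. $\square$

**Proof of Theorem 4:** By Lemma 1(iii), $\Theta(k,p)-k$ has the sign of $\alpha-\alpha_*$.

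(i) Put $\mathcal K=\mathbb R^k\times\{0\}$. The manifold $\mathcal M$ is covered by countably many sets $h(\mathcal K\cap\Omega)$, where $h$ is a $\mathcal C^{1,\gamma}$ diffeomorphism from an open set $\Omega\subset\mathbb R^p$ onto its image. The cost-function $f(h(x),y)$ satisfies H1 and H2, with $M=Dh^T$ invertible. If $h(\hat x)$ is a local minimizer of $f(\cdot,y)$, then $\hat x$ is an $\alpha$-flat local minimizer of $f(h(\cdot),y)$, because $h$ is locally Lipschitz. Theorem 2 applies with $j=k$ and $r=p$.

(ii) Apply Proposition 1 with $j=k$ and $r=p$. Let $\Phi=U$, and let $\mathcal M$ be the graph of $g$. By (6), $\nabla\Phi(\mathcal M)=\mathbb R^p$.

The function $f(\cdot,y)$ is strongly convex, and its minimizer $\mathcal X(y)$ is characterized by

$$y=\mathcal X(y)+\nabla\Phi(\mathcal X(y)).$$

By convexity, the increments of the two terms on the right have a nonnegative inner product. So both terms are $1$-Lipschitz functions of $y$. In particular, the set

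$$V:=\mathcal X^{-1}(\mathcal M)=\{x+\nabla\Phi(x):x\in\mathcal M\}$$

is closed. The $1$-Lipschitz map $\nabla\Phi\circ\mathcal X$ sends $V$ onto $\mathbb R^p$. Such a map does not increase Lebesgue measure, so $V$ has infinite measure. $\square$

**Proof of Corollary 2:** Take $\alpha=\gamma=\sigma-1$. For $k<p$, Lemma 1(iii) shows that $\Theta(k,p)-k$ has the sign of $p\varrho(\sigma)-k$.

An image with $k$ constant regions belongs to one of finitely many subspaces of dimension $k$. If $k<p\min\{1,\varrho(\sigma)\}$, Theorem 3(i) with $r=p$ applies to each of them. This proves (i). Assertion (ii) is Theorem 3(ii), applied to the subspace of images which are constant on each set of the partition. $\square$
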